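\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{lem}[defn]{Lemma}

\newcommand{\BM}{\mathrm{BM}}
\newcommand{\GBM}{\mathrm{GBM}}

\numberwithin{equation}{section}

\title[Geodesic Brunn--Minkowski inequalities]
{Subexponential growth of bounded-degree graphs via geodesic Brunn--Minkowski inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
We prove that a connected graph of bounded degree has uniformly
subexponential growth if its counting measure satisfies the dimension-free
Brunn--Minkowski inequality for all $t\in(0,1)$, with intermediate points
taken on geodesics up to a bounded error in time.
Hence large bounded-degree expanders are negatively curved in this sense,
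and also in the sense of displacement convexity along binomial interpolations.
For Bonnefont's approximated inequality, whose intermediate points may leave
the geodesics, we obtain subexponential growth of bounded-degree graphs in two
cases: bipartite graphs with $\epsilon<3/2$, and graphs with property~A with
any $\epsilon$.
\end{abstract}

\section{Introduction}

\noindent
Throughout, $X$ is a connected graph whose vertices have degree at most $D$,
where $D\ge 2$.
We equip its vertex set with the graph distance $d$ and the counting measure
$|\cdot|$, and write $S_l(x)$ and $B_R(x)$ for spheres and closed balls.
The \textit{growth rate} of $X$ is
$$h(X)=\lim_{R\to\infty}\frac1R\log\sup_{x\in X}|B_R(x)|.$$
A finite graph $X$ is a $\varphi$-\textit{expander} if every set $A$ with
$|A|\le |X|/2$ has at least $\varphi|A|$ neighbors outside $A$.
Its \textit{concentration function} is
$$\alpha_X(r)=\max\big\{\,|\{y\mid d(y,A)\ge r\}|/|X|\ \bigm|\ |A|\ge |X|/2\,\big\}.$$

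A lower Ricci curvature bound implies a Brunn--Minkowski inequality
\cite{CMS,St}.
Bonnefont~\cite{B} introduced an approximated version that is meaningful in
discrete spaces, and Watanabe~\cite{W} showed that its positively curved form
implies Gaussian concentration.
Ollivier and Villani~\cite{OV} proved a curved inequality on the hypercube,
with midpoints taken on geodesics.
Displacement convexity of the entropy along the geodesics of a graph is studied
in \cite{GRST,Hi,Sam}.

Expanders are the standard sparse examples of concentration, and Naor and
E.~Milman asked whether they can have nonnegative Ricci curvature; see
\cite{O}.
Salez~\cite{Sal} proved that they cannot for the curvatures of Ollivier and of
Bakry--\'Emery; see also \cite{MS,HM} for quantitative results in Ollivier's
setting.
Those proofs rest on the behavior of the random walk, about which a
Brunn--Minkowski inequality gives no direct information.
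If the inequality has a finite dimension parameter, the Bishop--Gromov argument
gives polynomial growth of that degree.
Without such a parameter it gives only an exponential bound, and to our
knowledge the question of Naor and Milman was open.

We answer it for the \textit{geodesic Brunn--Minkowski inequality}
$\epsilon$-$\GBM(K,\infty)$, in which intermediate points lie on geodesics and
their times may be wrong by $\epsilon$ (Definition~\ref{def}).

\begin{thm}\label{main}
For $D\ge2$ and $\epsilon\ge0$ there is a constant $C=C(D,\epsilon)$ with the
following property.
If $R\ge3$ is an integer and $X$ satisfies $\epsilon$-$\GBM(-R^{-2},\infty)$,
then
$$|B_R(x)|\le\exp\Big(\frac{CR}{\log\log R}\Big)\qquad\mbox{for every }x\in X.$$
In particular, $\epsilon$-$\GBM(0,\infty)$ implies this bound for all $R\ge3$.
\end{thm}

Thus, on a large sparse graph, the inequality rules out concentration at every
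fixed scale.

\begin{cor}\label{expander}
Let $D\ge2$ and $\epsilon\ge0$.
\begin{enumerate}
\item For every $\varphi>0$ there are $\kappa>0$ and $n_0$ such that no
$\varphi$-expander with degrees at most $D$ and at least $n_0$ vertices
satisfies $\epsilon$-$\GBM(-\kappa,\infty)$.
\item If $X$ has $n\ge16$ vertices and satisfies $\epsilon$-$\GBM(0,\infty)$,
then, for every integer $r\ge1$,
$$\alpha_X(r)\ge\frac12-\frac{C'(D,\epsilon)\,r}{\log\log\log n}.$$
\end{enumerate}
\end{cor}

Section~\ref{entropy} proves subexponential growth and the analogue of (1) for
displacement convexity.
All these results come from one estimate, which also gives a sharp comparison
with trees under no curvature assumption.
For $A\subset S_l(x)$ and $0\le k\le l$, the \textit{shadow} $\partial_x^kA$ is
the set of vertices of $S_{l-k}(x)$ that lie on some geodesic from $x$ to a
vertex of $A$.

\begin{thm}\label{sharp}
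Let $X$ be infinite.
For every integer $k\ge1$ and every $\delta>0$ there is $N$ such that, for
arbitrarily large $l$, some sphere $S_l(x)$ contains a nonempty set $A$ with
$$|A|\le N\qquad\mbox{and}\qquad|\partial_x^kA|<(e^{-kh(X)}+\delta)\,|A|.$$
\end{thm}

The constant $e^{-kh(X)}$ is optimal for regular trees.
Its exponential order is optimal for every $X$, because
$|\partial^k_xA|\ge|A|/\sup_y|S_k(y)|$.
The point of the theorem is that $N$ does not depend on $l$, although the shadow
takes all geodesics into account.
It may be compared with the formula of Ledrappier and Wang~\cite{LW} for the
volume entropy of a Riemannian covering.

In Bonnefont's inequality $\epsilon$-$\BM(K,\infty)$ the intermediate points
may also leave the geodesics.
For this weaker condition our result is partial.

\begin{thm}\label{approx}
\begin{enumerate}
\item For bipartite graphs and $\epsilon<3/2$, Theorem~\ref{main} and
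Corollary~\ref{expander} hold with $\BM$ in place of $\GBM$.
\item If $X$ has property~A and satisfies $\epsilon$-$\BM(0,\infty)$ for some
$\epsilon\ge0$, then $h(X)=0$.
\end{enumerate}
\end{thm}

We do not know whether $\epsilon$-$\BM(0,\infty)$ excludes all expanders for
every $\epsilon$, nor whether the growth in Theorem~\ref{main} must be
polynomial.
Our proofs use values of $t$ close to $1$, so they do not apply to graphs that
satisfy only the midpoint inequality.

\section{Geodesic Brunn--Minkowski inequality}

\noindent
Let $\epsilon\ge0$, $t\in(0,1)$, and $A_0,A_1\subset X$.
As in \cite{B,W}, let $I_t^\epsilon(A_0,A_1)$ be the set of vertices $w$ for
which some $x_0\in A_0$ and $x_1\in A_1$ satisfy
$$|d(x_0,w)-td(x_0,x_1)|\le\epsilon,\qquad
|d(w,x_1)-(1-t)d(x_0,x_1)|\le\epsilon.$$
Let $M_t^\epsilon(A_0,A_1)$ be the subset obtained by requiring in addition that
$$d(x_0,w)+d(w,x_1)=d(x_0,x_1).$$

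\begin{defn}\label{def}\upshape
Let $K\le0$.
The graph $X$ satisfies $\epsilon$-$\GBM(K,\infty)$ if
\begin{equation}\label{GBM}
|M_t^\epsilon(A_0,A_1)|\ge e^{Kt(1-t)\Theta^2/2}\,|A_0|^{1-t}|A_1|^t
\end{equation}
for all nonempty finite $A_0,A_1\subset X$ and all $t\in(0,1)$, where $\Theta$
is the largest distance from a vertex of $A_0$ to a vertex of $A_1$.
It satisfies $\epsilon$-$\BM(K,\infty)$ if the same holds with $I_t^\epsilon$ in
place of $M_t^\epsilon$.
\end{defn}

By the arithmetic-geometric mean inequality, the versions of these conditions
with nonnegative curvature and finite dimension imply the versions with
parameters $(0,\infty)$.
We shall only use the case where $A_0$ is a single vertex.

The lattice $\mathbb Z^m$ and its boxes satisfy $m$-$\GBM(0,\infty)$, by the
usual thickening argument; compare \cite{IYZ}.
Indeed, put $Q=[0,1)^m$.
The integer part of a point of $(1-t)x_0+tx_1+Q$ lies in the box spanned by
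$x_0$ and $x_1$, and differs from $(1-t)x_0+tx_1$ by less than $1$ in each
coordinate.
Hence $M_t^m(A_0,A_1)+Q$ contains $(1-t)(A_0+Q)+t(A_1+Q)$, and the Euclidean
inequality applies.

A vertex of $\partial_x^jA$ is at distance $|j-k|$ from a vertex of
$\partial_x^kA$ on the same geodesic.
Therefore
\begin{equation}\label{levels}
|\partial_x^jA|\le D^{|j-k|}\,|\partial_x^kA|
\qquad(A\subset S_l(x),\ 0\le j,k\le l).
\end{equation}

\begin{lem}\label{shadow}
If $X$ satisfies $\epsilon$-$\GBM(-R^{-2},\infty)$, then
\begin{equation}\label{MCP}
|\partial_x^kA|\ge\lambda\,|A|^{1-k/l}
\end{equation}
for all $x$, all $1\le k<l\le R$, and all nonempty $A\subset S_l(x)$, where
$\lambda=e^{-1/8}(2\epsilon+1)^{-1}D^{-\epsilon}$.
\end{lem}

\begin{proof}
Take $A_0=\{x\}$, $A_1=A$, and $t=1-k/l$ in (\ref{GBM}).
The exponential factor is at least $e^{-1/8}$, and $M_t^\epsilon(\{x\},A)$ is
the union of the sets $\partial_x^jA$ with $0\le j\le l$ and
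$|j-k|\le\epsilon$.
Now use (\ref{levels}).
\end{proof}

\section{Volume growth}

\noindent
For an integer $p\ge1$, put
$$s(p)=\max\{|S_l(x)|\mid x\in X,\ 0\le l\le p\},\qquad
u(p)=\frac1p\log s(p).$$
The function $s$ is nondecreasing, $1\le s(p)\le D^p$, and
$s(p+q)\le s(p)s(q)$.
It follows that $u(p)\to h(X)$ and that
\begin{equation}\label{ball}
|B_R(x)|\le(R+1)\,e^{u(p)(R+p)}\qquad\mbox{for all }p,R\ge1.
\end{equation}

The next lemma is the heart of the paper.
It improves the trivial bound $|S_{L+p}(x)|\le|S_L(x)|\,s(p)$ when small sets
have large shadows.
The idea of playing such a gain against subadditivity is familiar from the
entropy criterion for random walks \cite{KV}, which is also used in \cite{Sal}.

\begin{lem}\label{key}
Let $x\in X$, let $L\ge0$ and $k\ge1$ be integers, and let $p$ be a positive
multiple of $k$.
Let $\theta>0$, and suppose that
$$|\partial_x^kA|\ge\theta\,|A|$$
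whenever $L+k\le l\le L+p$, $A\subset S_l(x)$, and $|A|\le s(p)$.
Then, for every $\gamma\ge1$,
$$|S_{L+p}(x)|\le|S_L(x)|\;s(p)^{1-1/\gamma}
\Big(\frac{1+D^k/\gamma}{\theta}\Big)^{p/(k\gamma)}.$$
\end{lem}

\begin{proof}
Write $S_l=S_l(x)$.
For a vertex $y$ with $d(x,y)\ge L$, let $P(y)$ be the set of vertices of $S_L$
that lie on a geodesic from $x$ to $y$.
Put
$$Z(y)=|P(y)|\ge1,\qquad T_l=\sum_{y\in S_l}Z(y)^{1-\gamma}\quad(l\ge L).$$
In particular $T_L=|S_L|$.
We claim that
\begin{equation}\label{step}
\theta\,T_l\le(1+D^k/\gamma)\,T_{l-k}\qquad(L+k\le l\le L+p).
\end{equation}

Fix such an $l$.
For $w\in S_{l-k}$, let $F(w)$ be the set of $y\in S_l$ with $d(w,y)=k$.
Then $|F(w)|\le D^k$, and
\begin{equation}\label{nested}
P(w)\subset P(y)\qquad\mbox{for every }y\in F(w).
\end{equation}
For $c\in S_L$, define functions on $S_l$ and $S_{l-k}$ by
$$f_c(y)=\begin{cases}Z(y)^{-\gamma}&\mbox{if }c\in P(y),\\
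0&\mbox{otherwise,}\end{cases}
\qquad\quad f_c^*(w)=\max_{y\in F(w)}f_c(y),$$
where the maximum over the empty set is $0$.
The support of $f_c$ lies in $S_{l-L}(c)$, so it has at most $s(p)$ elements.
Moreover, $\{f_c^*>\tau\}=\partial_x^k\{f_c>\tau\}$ for every $\tau>0$.
Applying the hypothesis to these level sets and integrating in $\tau$, we get
$\theta\sum_yf_c(y)\le\sum_wf_c^*(w)$.
Summation over $c$ gives
\begin{equation}\label{sum}
\theta\,T_l\le\sum_{w\in S_{l-k}}\ \sum_{c\in S_L}f_c^*(w).
\end{equation}

Fix $w$ and split the inner sum in two.
By (\ref{nested}) we have $f_c^*(w)\le Z(w)^{-\gamma}$ for every $c$.
The vertices $c\in P(w)$ therefore contribute at most $Z(w)^{1-\gamma}$.
For the others we bound the maximum by a sum and use (\ref{nested}) again:
$$\sum_{c\notin P(w)}f_c^*(w)\le
\sum_{y\in F(w)}\big(Z(y)-Z(w)\big)Z(y)^{-\gamma}.$$
Write $Z(y)=(1+\sigma)Z(w)$ with $\sigma\ge0$.
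Since $(1+\sigma)^\gamma\ge\gamma\sigma$, the term indexed by $y$ is
$$\sigma(1+\sigma)^{-\gamma}Z(w)^{1-\gamma}\le Z(w)^{1-\gamma}/\gamma.$$
Thus the inner sum in (\ref{sum}) is at most
$(1+D^k/\gamma)Z(w)^{1-\gamma}$, and (\ref{step}) follows.

Iterating (\ref{step}), we obtain
$$T_{L+p}\le\Big(\frac{1+D^k/\gamma}{\theta}\Big)^{p/k}|S_L|.$$
On the other hand, each $c\in S_L$ belongs to $P(y)$ for at most $s(p)$ vertices
$y\in S_{L+p}$, so that
$$\sum_{y\in S_{L+p}}Z(y)\le|S_L|\,s(p).$$
The lemma follows from these two bounds and H\"older's inequality,
$$|S_{L+p}|\le\Big(\sum_{y\in S_{L+p}}Z(y)^{1-\gamma}\Big)^{1/\gamma}
\Big(\sum_{y\in S_{L+p}}Z(y)\Big)^{1-1/\gamma}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Put $h=h(X)$ and $\theta=e^{-kh}+\delta$.
Choose $\gamma\ge1$ so large that $(1+D^k/\gamma)/\theta=e^{ka}$ with $a<h$.
Since $u(p)\to h$, there is a multiple $p$ of $k$ with
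$$h':=(1-1/\gamma)\,u(p)+a/\gamma<h.$$
We show that $N=s(p)$ has the required property.
If not, there is $L_0$ such that Lemma~\ref{key} applies for all $x$ and all
$L\ge L_0$.
It gives $|S_{L+p}(x)|\le e^{h'p}|S_L(x)|$.
Hence $|S_l(x)|\le Ce^{h'l}$ for all $l$, with $C$ independent of $x$.
All spheres are nonempty, so $h'\ge0$.
But then $h\le h'$, a contradiction.
\end{proof}

We next make this argument quantitative.

\begin{prop}\label{quant}
Let $0<b\le1$, and let $k\ge1$ and $R$ be integers with
$\log R\ge400D^{k+1}/b^2$.
Suppose that
$$|\partial_x^kA|\ge e^{-bk/4}\,|A|^{1-k/l}$$
for all $x$, all $k<l\le R$, and all nonempty $A\subset S_l(x)$.
Then $|B_R(x)|\le e^{2bR}$ for every $x$.
\end{prop}

\begin{proof}
Put $\gamma=8D^k/b$.
Let $p$ be a multiple of $k$ with $4p\le R$, and suppose that $u:=u(p)\ge b$.
If $l\ge2p$ and $1\le|A|\le s(p)$, then $|A|^{-k/l}\ge e^{-uk/2}$.
Hence, for $2p\le L\le3p$, Lemma~\ref{key} applies with $\theta=e^{-3uk/4}$.
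Since $1+D^k/\gamma\le e^{uk/8}$ and $|S_L(x)|\le e^{3up}$, it gives
$$|S_{L+p}(x)|\le
\exp\Big(3up+\Big(1-\frac1\gamma\Big)up+\frac{7up}{8\gamma}\Big)
=\exp\Big(4up-\frac{up}{8\gamma}\Big).$$
Spheres of radius at most $3p$ satisfy the same bound trivially.
Therefore
\begin{equation}\label{decrease}
u(4p)\le u(p)-\frac{b}{32\gamma}=u(p)-\frac{b^2}{256D^k}.
\end{equation}

Put $Q=D^{k+1}/b^2$ and $j=\lceil128Q\rceil$.
As $Q\ge\max\{4,k\}$, we have $4^jk\le e^{180Q}\le\sqrt R$.
If $u(4^ik)\ge b$ for all $0\le i<j$, then (\ref{decrease}) gives
$u(4^jk)\le\log D-D/2<0$, which is impossible.
Thus $u(p)<b$ for some $p\le\sqrt R$, and (\ref{ball}) yields
$$|B_R(x)|\le(R+1)\,e^{b(R+\sqrt R)}\le e^{2bR}.$$
The last inequality holds because $b\ge1/\log R$ and $\log R\ge1600$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\lambda$ be as in Lemma~\ref{shadow}.
For $0<b\le1$, put $k=\lceil4b^{-1}\log(1/\lambda)\rceil$, so that
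$\lambda\ge e^{-bk/4}$.
There is $C_1=C_1(D,\epsilon)$ such that
$$\log(400D^{k+1}/b^2)\le C_1/b\qquad\mbox{for all }0<b\le1.$$
Take $b=C_1/\log\log R$.
If $b\le1$, Proposition~\ref{quant} gives $|B_R(x)|\le e^{2bR}$.
If $b>1$, then $|B_R(x)|\le D^{R+1}\le e^{2bR\log D}$.
\end{proof}

When no constant is lost in (\ref{MCP}), we can take $k=1$ and remove one
logarithm.

\begin{thm}\label{exact}
Suppose that $|\partial_x^1A|\ge|A|^{1-1/l}$ for all $x$, all $l\ge2$, and all
nonempty $A\subset S_l(x)$.
Then, for every $x$ and every integer $R\ge4$,
$$|B_R(x)|\le(R+1)\exp\Big(\frac{128DR}{\lfloor\log_4R\rfloor}\Big).$$
\end{thm}

\begin{proof}
Suppose that $u=u(p)>0$.
For $2p\le L\le3p$, apply Lemma~\ref{key} with $k=1$, $\theta=e^{-u/2}$, and
$\gamma=4D/u$.
Since $1+D/\gamma\le e^{u/4}$, we obtain as before
$$u(4p)\le u-\frac{u}{16\gamma}=u-\frac{u^2}{64D}.$$
This also holds if $u=0$, by submultiplicativity.
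By induction $u(4^j)\le64D/j$ for $j\ge1$.
Now use (\ref{ball}) with $p=4^j$ and $j=\lfloor\log_4R\rfloor$.
\end{proof}

\section{Concentration of measure}

\begin{proof}[Proof of Corollary~\ref{expander}]
(1) Choose $R\ge3$ with $C/\log\log R<\log(1+\varphi)$, where $C$ is the
constant of Theorem~\ref{main}.
A $\varphi$-expander with more than $2(1+\varphi)^R$ vertices has
$|B_R(x)|\ge(1+\varphi)^R$.
It therefore fails $\epsilon$-$\GBM(-R^{-2},\infty)$.

(2) We use the standard ball-carving procedure.
Put $R=\lfloor\log n/(2\log D)\rfloor$, so that balls of radius $R$ have at most
$D\sqrt n$ vertices.
We may assume that $R\ge3$ and $r\le R$, since otherwise the asserted bound is
negative for a suitable $C'$.
Put $\rho=\exp(2Cr/\log\log R)$.
By Theorem~\ref{main}, every ball of radius $R$ has at most
$\rho^{\lfloor R/r\rfloor}$ vertices.

Start with $Y=X$.
As long as $Y$ is nonempty, pick $y\in Y$.
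There is an integer $0\le i<\lfloor R/r\rfloor$ with
$$|Y\cap B_{(i+1)r}(y)|\le\rho\,|Y\cap B_{ir}(y)|.$$
Call $Y\cap B_{ir}(y)$ a \textit{piece}, remove $B_{(i+1)r}(y)$ from $Y$, and
repeat.
Distinct pieces are at distance greater than $r$.
Each has at most $D\sqrt n$ vertices, and together they have at least $n/\rho$.

If $\rho\le2$, some union $A$ of pieces satisfies $n/2\le|A|\le n/2+D\sqrt n$.
The remaining pieces show that
$$\alpha_X(r)\ge\frac1\rho-\frac12-\frac D{\sqrt n}
\ge\frac12-\log\rho-\frac D{\sqrt n}.$$
If $\rho>2$, the right-hand side is negative and the bound holds trivially.
This proves (2).
\end{proof}

\section{Displacement convexity}\label{entropy}

\noindent
Let $H(\nu)=-\sum_w\nu(w)\log\nu(w)$ be the entropy of a probability measure
$\nu$ on $X$.
Convexity of $-H$ along geodesics, up to sublinear errors, turns out to
characterize subexponential growth.

\begin{thm}\label{convex}
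Let $g\ge0$ be a function on the positive integers with $g(k)/k\to0$, and let
$0<b\le1$.
There is $R_0=R_0(D,g,b)$ such that the following holds for integers $R\ge R_0$.
Suppose that, for all $x$, all $1\le k<l\le R$, and all nonempty
$A\subset S_l(x)$, there is a probability measure $\nu$ on the union of the
geodesics from $x$ to $A$ with
\begin{gather*}
\sum_w|d(x,w)-(l-k)|\,\nu(w)\le g(k),\\
H(\nu)\ge(1-k/l)\log|A|-g(k).
\end{gather*}
Then $|B_R(x)|\le e^{2bR}$ for every $x$.

Conversely, if $h(X)=0$, then the hypothesis holds for all $R$ with
$g(k)=\log s(k)=o(k)$.
\end{thm}

\begin{proof}
For $w\in\partial_x^jA$, put $q(w)=(2D)^{-|j-k|}$.
By (\ref{levels}), we have $\sum_wq(w)\le3|\partial_x^kA|$.
Jensen's inequality gives
$$H(\nu)\le\log\sum_wq(w)-\sum_w\nu(w)\log q(w)
\le\log(3|\partial_x^kA|)+g(k)\log(2D).$$
Hence
$$|\partial_x^kA|\ge\tfrac13(2eD)^{-g(k)}\,|A|^{1-k/l}.$$
Choose $k$ so large that $\tfrac13(2eD)^{-g(k)}\ge e^{-bk/4}$, and apply
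Proposition~\ref{quant}.

For the converse, take the uniform measure on $\partial_x^kA$ and use
$|\partial_x^kA|\ge|A|/s(k)$.
\end{proof}

Let $K\le0$.
Call $X$ \textit{binomially} $K$-\textit{convex} if, for all $x$ and $l$, all
nonempty $A\subset S_l(x)$, and all $t\in(0,1)$, there is a probability measure
$\nu_t$ on the union of the geodesics from $x$ to $A$ such that $d(x,\cdot)$ has
the binomial law with parameters $(l,t)$ and
$$H(\nu_t)\ge t\log|A|+Kt(1-t)l^2/2.$$
The interpolations of Gozlan, Roberto, Samson, and Tetali~\cite{GRST} and the
Schr\"odinger bridges at zero temperature of Samson~\cite{Sam} have this binomial
form when they join $\delta_x$ to the uniform measure on $A$.
Displacement convexity of the entropy relative to the counting measure, in
either sense, therefore implies binomial $0$-convexity.

\begin{cor}
If $X$ is binomially $0$-convex, then $h(X)=0$.
For every $D\ge2$ and $\varphi>0$ there are $\kappa>0$ and $n_0$ such that no
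$\varphi$-expander with degrees at most $D$ and at least $n_0$ vertices is
binomially $(-\kappa)$-convex.
\end{cor}

\begin{proof}
For $t=1-k/l$, the binomial law has mean $l-k$ and variance at most $k$.
Thus binomial $(-R^{-2})$-convexity implies the hypothesis of
Theorem~\ref{convex} with $g(k)=\sqrt k$.
For the first assertion, let $R\to\infty$ and then $b\to0$.
For the second, take $2b<\log(1+\varphi)$ and $R=\lceil R_0\rceil$, and argue as
in Corollary~\ref{expander}~(1).
\end{proof}

The same proof applies to any reference measure $m$ with
$\sup m/\inf m\le\Lambda$, with constants depending on $\Lambda$: it suffices to
add $\log\Lambda$ to $g$.
This includes the reversible measure of the simple random walk.

\section{Approximated Brunn--Minkowski inequality}

\noindent
No graph with an edge $xy$ satisfies $\epsilon$-$\BM(0,\infty)$ for
$\epsilon<1$, as one sees by taking $A_0=\{x,y\}$, $A_1=\{y\}$, and $t$ close to
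$1$.
The meaningful range in Theorem~\ref{approx}~(1) is thus $1\le\epsilon<3/2$.

\begin{proof}[Proof of Theorem~\ref{approx}~(1)]
Let $1\le k<l\le R$, let $A\subset S_l(x)$ be nonempty, and put
$t=(l-k+1/2)/l$.
If $w\in I_t^\epsilon(\{x\},A)$, then $d(x,w)\le l-k+1$ and $d(w,y)\le k$ for
some $y\in A$, because $\epsilon<3/2$ and distances are integers.
Since $X$ is bipartite, $d(x,w)+d(w,y)$ has the parity of $l$, and so equals $l$.
Hence
$$I_t^\epsilon(\{x\},A)\subset\partial_x^{k-1}A\cup\partial_x^kA.$$
By (\ref{levels}), $\epsilon$-$\BM(-R^{-2},\infty)$ implies (\ref{MCP}) with
$\lambda=e^{-1/8}/(D+1)$.
The proofs of Theorem~\ref{main} and Corollary~\ref{expander} used the curvature
assumption only through (\ref{MCP}).
\end{proof}

We use the following form of Yu's \textit{property~A} \cite{Y}; see \cite{Wi} for
the equivalent definitions.
For all $r,\delta>0$ there are functions $\chi_i\colon X\to[0,1]$, with supports
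of uniformly bounded diameter, such that $\sum_i\chi_i=1$ and
$$\sum_i|\chi_i(y)-\chi_i(w)|\le\delta\qquad\mbox{whenever }d(y,w)\le r.$$
Trees have property~A, and so do the Cayley graphs of finitely generated linear
groups \cite{GHW}.

\begin{proof}[Proof of Theorem~\ref{approx}~(2)]
Fix $b>0$, and choose an integer $k>\epsilon$ with
$4(2\epsilon+1)e^{-b(k-\epsilon)}\le1$.
Take the functions $\chi_i$ for $r=k+\epsilon$ and $\delta=1/\sup_w|B_r(w)|$.
Their supports have at most $N$ elements, for some $N$.
Choose an integer $l_0>r$ with $N^{k/l_0}\le2$.

Let $x\in X$, $l\ge l_0$, and $t=1-k/l$.
If $A\subset S_l(x)$ and $1\le|A|\le N$, then
$|I_t^\epsilon(\{x\},A)|\ge|A|/2$.
Every vertex of $I_t^\epsilon(\{x\},A)$ is within distance $r$ of $A$ and belongs
to
$$W=\bigcup_{|j-k|\le\epsilon}S_{l-j}(x).$$
Applying this to the level sets of $\chi_i$ on $S_l(x)$, we get
$$\frac12\sum_{y\in S_l(x)}\chi_i(y)\le
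\sum_{w\in W}\ \max_{y\in B_r(w)}\chi_i(y).$$
For each $w$, the sum over $i$ of the maximum on the right is at most
$1+\delta|B_r(w)|\le2$.
Therefore
$$|S_l(x)|\le4\sum_{|j-k|\le\epsilon}|S_{l-j}(x)|\qquad(l\ge l_0).$$
By induction and the choice of $k$, we have $|S_l(x)|\le D^{l_0}e^{bl}$ for all
$l$ and $x$.
Hence $h(X)\le b$, and $b$ was arbitrary.
\end{proof}

The inequality $\epsilon$-$\BM(0,\infty)$ for two given finite sets involves only
a finite ball, so it passes to local limits of rooted graphs.
A local limit of $\varphi$-expanders of increasing size has growth rate at least
$\log(1+\varphi)$.
Thus, for every $\epsilon$, a sequence of bounded-degree expanders satisfying
$\epsilon$-$\BM(0,\infty)$ can have no local limit with property~A.
This excludes expanders whose girth tends to infinity.
It also excludes expanders obtained as Cayley graphs of the quotients of a linear
group, with a fixed finite generating set, by a decreasing sequence of normal
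subgroups with trivial intersection.

\end{document}
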